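# What PnP-Flow Converges To: Renoising Dynamics via Data Geometry and Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

PnP-Flow solves inverse problems with a pretrained flow matching model. Each step applies a gradient update on a data fit, adds fresh noise, and denoises at the level of that noise. The method is usually read as an approximate maximum a posteriori (MAP) solver, but its limit has not been identified. We identify it for exact denoisers. With $B$ noise draws per step, the output converges in law to the prior density raised to the power $2B$, which is tilted by the data fit or conditioned on the measurement according to the step sizes. For every compactly supported log-concave prior, we prove a Wasserstein bound that is polynomial in the dimension and requires no smoothness. It covers the published schedule whenever the measurement is consistent with an interior point of the support. For smooth priors on compact manifolds, with no convexity, we prove global convergence to the tilted law and local convergence to the conditioned law. The proofs extend the attracting and absorbing properties of the denoiser, introduced for the flow matching ODE, to an iteration that keeps injecting noise.

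## 1 Introduction

Plug-and-play (PnP) methods recover a signal by alternating a data-fit step with a pretrained denoiser. Flow matching (FM) models supply a denoiser $m_\sigma$ at every noise level $\sigma$. **PnP-Flow** (Martin et al., 2025) uses the whole family, and it renoises the iterate so that each denoiser receives the noise it was trained on. For a data fit $F$, the iteration is

$$
z_k=x_k-\gamma_k\nabla F(x_k),\qquad x_{k+1}=\frac1B\sum_{b=1}^B m_{\sigma_k}\big(z_k+a\sigma_k\xi_{k,b}\big). \tag{1}
$$

The $\xi_{k,b}$ are independent standard Gaussian vectors. PnP-Flow has $a=1$, and we allow any amplitude $a>0$.

What does (1) compute as the number of steps grows? Do the iterates approach a MAP estimate, a posterior sample, or something else? The original convergence result assumes summable noise levels and does not characterize the limit. Later analyses remove the noise, average it out, or decouple it from the denoiser level (Section 2.2). To our knowledge, the question is open for the iteration as it is run.

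There are two main difficulties. When the prior has a boundary or lies on a manifold, the smoothed score has Lipschitz constant of order $\sigma^{-2}$, and (1) takes steps of size $\sigma^2$ along it. The steps therefore never become small relative to the smoothness. In addition, the published step sizes give the data fit a weight $\gamma_k/\sigma_k^2$ that diverges.

**Our approach.** Wan, Wang, Mishne and Wang (2024) handle a similar singularity at the terminal time of the FM ODE. They track the squared distance to suitable sets and show that the denoiser **attracts** trajectories to these sets and that neighborhoods of the sets **absorb** them. Their sets include the convex hull of the data and tubes around the support, where the denoiser is close to a projection. We prove versions of both properties for (1). These control the motion transverse to the data. The remaining motion is a diffusion at temperature

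$$\theta=\frac{a^2}{2B}.$$

**Contributions.** Let $\rho$ be the density of the prior on its support. For $a=1$, the limits are as follows.

| Limit of $\gamma_k/\sigma_k^2$ | Schedule $\gamma_k=(1-t_k)^\alpha$ | Limit law of the output |
|---|---|---|
| $0$ | $\alpha>2$ | $\propto\rho^{2B}$ |
| $\beta\in(0,\infty)$ | $\alpha=2$, giving $\beta=1$ | $\propto(\rho e^{-\beta F})^{2B}$ |
| $\infty$ | $\alpha<2$, including the published range | $\rho^{2B}$ conditioned on the measurement |

Section 3 establishes the attracting and absorbing properties. Section 4 proves the table for log-concave priors, with a non-asymptotic bound (Theorem 4.1). Section 5 treats manifold priors. There the first two rows hold from every initialization (Theorem 5.1), and the third holds from a fixed neighborhood of the solution set (Theorem 5.2). All proofs are in the appendix.

## 2 Background and Related Work

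**Notations.** The prior $p$ on $\mathbb R^d$ has compact support $\Omega$ of diameter $R>0$. We write $d_K$ for the distance to a set $K$, $\mathbb B(x,r)$ for a closed ball, and $W_s$ for the $s$-Wasserstein distance. The letter $\xi$ denotes a standard Gaussian vector. For a single step of (1), we drop the index and write $x'$ for the next iterate.

### 2.1 Background on PnP-Flow

Let $X\sim p$ be independent of $\xi$, and put $X_t=tX+(1-t)\xi$. The exact FM denoiser is $D_t(x)=\mathbb E[X\mid X_t=x]$, and PnP-Flow evaluates it at $tz+(1-t)\xi$. Setting

$$\sigma=\frac{1-t}{t},\qquad m_\sigma(y)=\mathbb E[X\mid X+\sigma\xi=y]$$

turns this evaluation into $m_\sigma(z+\sigma\xi)$, which gives (1). At $t=0$ the denoiser returns the mean of $p$. The published schedule is

$$t_k=k/N,\qquad \gamma_k=(1-t_k)^\alpha,\qquad 0\le k<N, \tag{2}$$

with $0<\alpha\le1$.

**Runs.** Put $h_k=\sigma_k^2$ and $\beta_k=\gamma_k/h_k$. A *run* is a sequence of consecutive steps, relabeled $0,\dots,n-1$, started from any $x_0\in\operatorname{conv}\Omega$ that is independent of the subsequent noise. Its *duration* is $T=\sum_{k<n}h_k$. We state our bounds for runs and apply them to the last steps of a schedule.

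For $\beta\in[0,\infty)$, define the probability measure

$$\pi_\beta\propto\big(\rho\,e^{-\beta F}\big)^{1/\theta}\,\mathrm{vol}_\Omega .$$

### 2.2 Related Work

Martin et al. (2025) show that bounded PnP-Flow iterates converge when $\sum_k(1-t_k)<\infty$ and $\gamma_k=1-t_k$. Pesme et al. (2025) prove that a noiseless averaging of denoisers converges to a proximal point for smooth log-concave priors. Lagier et al. (2026) write a special case of PnP-Flow as a noisy version of that scheme, and note that the general case does not reduce to it. Sommerhoff and Moeller (2026) analyze the expectation of the renoise–denoise map. Hurault (2026) studies the stochastic iteration with a noise amplitude that vanishes independently of the denoiser level. We keep the two tied and $B$ finite.

The link between denoisers and Langevin dynamics is well known (Laumont et al., 2022), as is the fact that $m_\sigma$ is a proximal map (Gribonval, 2011). Hyvärinen (2024) shows that adding noise and denoising halfway samples a smooth density to first order. The sampler of Renaud et al. (2025) is essentially (1) at a fixed level with $B=1$ and $a=\sqrt2$. The formal calculation in Section 3.1 belongs to this line of work. Our contribution is to prove the limit in terms of the unsmoothed, possibly singular prior, for every $B$ and for diverging $\beta_k$.

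Section 4 uses the variational analysis of Langevin algorithms due to Durmus, Majewski and Miasojedow (2019), which Salim and Richtárik (2020) extended to proximal steps. Theorem 5.2 uses the limit map of a gradient flow, following Katzenberger (1991).

## 3 Denoiser and PnP-Flow Dynamics

### 3.1 Basics of the Renoised Denoiser

Let $\bar\xi=B^{-1}\sum_b\xi_b$ and $\zeta_b=\xi_b-\bar\xi$. A step of (1) splits as

$$
w=z+a\sigma\bar\xi,\qquad x'=\frac1B\sum_b m_\sigma(w+a\sigma\zeta_b). \tag{3}
$$

Here $w-z\sim\mathcal N(0,2\theta hI)$. The $\zeta_b$ sum to zero and are independent of $(x,w)$.

For a smooth positive density on $\mathbb R^d$, Tweedie's formula gives $m_\sigma(y)\approx y+h\nabla\log\rho(y)$. Formally, (3) is then a Langevin step of length $h$ with equilibrium $\pi_\beta$. A Gaussian prior, although not compactly supported, makes this explicit.

**Example 3.1.** Let $p=\mathcal N(0,1)$ and $F=0$, so that $x'=w/(1+h)$. At a fixed level, the stationary variance is $2\theta/(2+h)$, which tends to $\theta$ as $h\to0$. Along a schedule, the initial point is multiplied by $\prod_k(1+h_k)^{-1}$. It is therefore forgotten exactly when $\sum_kh_k=\infty$.

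### 3.2 Attracting and Absorbing

The first result holds for every compactly supported prior. Item 1 is the convex hull observation of Wan et al. (2024), and it lets us discard the early steps of any schedule. Item 2 shows that renoising gives attraction even from the medial axis, where the nearest data point is not unique.

**Proposition 3.2 (Attracting toward the support).** For every $z\in\mathbb R^d$:

1. The next iterate $x'$ lies in $\operatorname{conv}\Omega$.
2. We have $\mathbb E\,d_\Omega(m_\sigma(z+a\sigma\xi))^2\le\sigma R\sqrt d/a$.
3. For each $\varepsilon>0$ there is $c>0$, independent of $z$, such that $\mathbb P(d_\Omega(x')\le\varepsilon)\ge c$ whenever $\sigma\le c$.

For log-concave priors, we need a quantitative form of attraction toward convex sets. It replaces the acute angle condition of Wan et al.

**Proposition 3.3 (Attracting toward convex sets).** Let $p$ have Lebesgue density proportional to $e^{-U}$, with $U:\mathbb R^d\to[0,\infty]$ convex. Put $V_\sigma(y)=-\log\mathbb E\,e^{-U(y+\sigma\xi)}$. Let $K$ be a nonempty closed convex set, let $2d\sigma^2\le\delta^2$, and set $U_K=\sup\{U(v):d_K(v)\le2\delta\}$. Then, in (3),

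$$
\mathbb E\big[d_K(x')^2\mid w\big]\le d_K(w)^2-2h\Big(V_\sigma(w)-U_K-2(1+a^4B)\frac{d^2\sigma^2}{\delta^2}\Big).
$$

No derivative of $U$ appears, and $w$ may lie outside the support.

Now suppose that $\Omega$ is a compact connected smooth submanifold without boundary, that $\rho$ is smooth and positive, and that $F$ is smooth. We call this the *manifold setting*. Let $\tau$ be the reach of $\Omega$. Let $P$ be a measurable nearest-point map, which is smooth on $\{d_\Omega<\tau\}$. For functions on $\Omega$, use intrinsic derivatives to define

$$\mathcal L\varphi=\theta\Delta\varphi+\langle\nabla\log\rho,\nabla\varphi\rangle .$$

**Proposition 3.4 (Absorbing by a tube).** In the manifold setting, there are $C,c>0$ with the following property. If $d_\Omega(x)\le\tau/4$ and $\sigma,\gamma\le c$, then $\mathbb E\,d_\Omega(x')^2\le C\sigma^4$. Moreover, for $o=P(x)$ and every smooth $\varphi$ on $\Omega$,

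$$
\mathbb E\varphi(Px')=\varphi(o)-\gamma\langle\nabla F(o),\nabla\varphi(o)\rangle+h\,\mathcal L\varphi(o)+\mathcal R, \tag{4}
$$

where

$$|\mathcal R|\le C\|\varphi\|_{C^3}\big[(\gamma+h)\,d_\Omega(x)+\gamma^2\|\nabla F(o)\|^2+h(\sigma+\gamma)\big].$$

## 4 Terminal Analysis for Log-Concave Priors

Let $p$ be log-concave. The denoiser depends only on the projection of its input onto the affine hull of $\Omega$. Hence (1) restricts to the same iteration on that hull, with $F$ replaced by its restriction. We identify the hull with $\mathbb R^d$.

Write $\rho\propto e^{-U}$ with $U$ convex and $\inf U=0$. Fix a ball $\mathbb B(x_*,r)$ on which $U\le U_0<\infty$. Any interior point of $\Omega$ can serve as $x_*$.

### 4.1 Convergence in Wasserstein Distance

We consider two regimes, each with an accuracy parameter $\delta$.

- **Soft regime.** $F$ is convex and differentiable, with $\|\nabla F\|\le G$ on $\Omega$. The weights satisfy $|\beta_k-\beta|\le\delta$ for some $\beta<\infty$. The target is $\pi=\pi_\beta$.
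- **Hard regime.** $F(x)=\frac12\|Ax-y\|^2$, and the affine space $S=\operatorname{argmin}F$ contains $x_*$. The steps satisfy $\beta_k\ge\delta^{-4}$ and $\gamma_k\|A\|^2\le1$. The target is $\pi=\pi_\infty\propto\rho^{1/\theta}\mathrm{vol}_S$.

In the hard regime, let $\lambda$ be the smallest positive eigenvalue of $A^\top A$, or $1$ if there is none.

**Theorem 4.1.** In either regime, there is a constant $C$ such that every run with $\sigma_k\le\delta^2$ and $\delta\le1/C$ satisfies

$$
W_2^2\big(\operatorname{Law}(x_n),\pi\big)\le\frac{R^4}{2\theta T}+C(1+T)\,\delta .
$$

The constant is polynomial in $d,B,a,1/a,R,1/r,U_0$, together with $\beta,G$ in the soft regime and $1/\lambda$ in the hard regime.

The density may jump to zero at the boundary, and the support may have corners. For a long schedule, one applies the theorem to a final segment whose duration balances the two terms.

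### 4.2 The Published Schedule

**Corollary 4.2.** Run PnP-Flow with schedule (2) and $F=\frac12\|Ax-y\|^2$, from any initialization. As $N\to\infty$, the law of $x_N$ converges in $W_2$ to

1. $\pi_\infty\propto\rho^{2B}\mathrm{vol}_S$, if $0<\alpha<2$ and $S$ meets the interior of $\Omega$;
2. $\pi_1\propto(\rho e^{-F})^{2B}$, if $\alpha=2$;
3. $\pi_0\propto\rho^{2B}$, if $\alpha>2$.

In Item 1 with $\alpha\le1$, the squared distance is $O(N^{-1/25})$.

We have not optimized this exponent. When $S$ misses the interior of $\Omega$, the output still approaches the best fit that the support allows.

**Proposition 4.3.** Let $F$ be convex and differentiable, and put $\Omega^*=\operatorname{argmin}_\Omega F$. Along any sequence of runs with $\max_k\gamma_k\to0$, $\min_k\beta_k\to\infty$ and $\sum_k\gamma_k\to\infty$, we have $\mathbb E\,d_{\Omega^*}(x_n)^2\to0$.

## 5 Terminal Analysis for Manifold Priors

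We now work in the manifold setting and assume no convexity. The constants in this section may depend on $p,F,a,B,\beta$ and the test function.

### 5.1 Global Convergence at Finite Weight

**Theorem 5.1.** Fix $\beta<\infty$ and a smooth $\varphi:\mathbb R^d\to\mathbb R$. There are $C,c>0$ such that, for $\delta\le c$, every run with $\sigma_k\le\delta$ and $|\beta_k-\beta|\le\delta$ satisfies

$$\Big|\mathbb E\varphi(x_n)-\int\varphi\,d\pi_\beta\Big|\le C\big(e^{-cT}+(1+T)\delta\big).$$

In particular, Items 2 and 3 of Corollary 4.2 hold for manifold priors. The curvature of $\Omega$ contributes no correction to the limit.

### 5.2 Absorbing by the Solution Set

Let $F=\frac12\|g\|^2$ with $g:\mathbb R^d\to\mathbb R^\ell$ smooth, for example $g(x)=Ax-y$. Let $S$ be a connected component of $\Omega\cap g^{-1}(0)$ along which the differential $D_\Omega g$ of $g|_\Omega$ is onto. Define

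$$\pi_S\propto\rho^{1/\theta}\det\big(D_\Omega g\,D_\Omega g^\top\big)^{-1/2}\,\mathrm{vol}_S .$$

By the coarea formula, this is the law $\pi_0$ conditioned on $g=0$ and on the component $S$.

**Theorem 5.2.** There is a neighborhood $\mathcal N$ of $S$ in $\mathbb R^d$ with the following property. For every smooth $\varphi$ there are $C,c>0$ such that, for $\delta\le c$, every run started in $\mathcal N$ with $\gamma_k\le\delta$ and $\beta_k\ge1/\delta$ satisfies

$$\Big|\mathbb E\varphi(x_n)-\int\varphi\,d\pi_S\Big|\le C\big(e^{-cT}+(1+T)\sqrt\delta\big).$$

### 5.3 Optimization versus Sampling

**Corollary 5.3.** Assume either the manifold setting, or that $p$ is log-concave and $F$ is convex and differentiable. Take an infinite schedule with $\sigma_k\to0$, $\sum_k\sigma_k^2=\infty$ and $\beta_k\to\beta<\infty$. Then $x_k$ converges in law to $\pi_\beta$, but it does not converge in probability. If $a=\sqrt{2B}$, the limit is the exact posterior, proportional to $e^{-\beta F}p$.

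## 6 Discussion

In the settings above, PnP-Flow is a sampler at temperature $1/(2B)$. The number of noise draws therefore changes the limit law. Increasing it concentrates the output near MAP estimates, while multiplying the injected noise by $\sqrt{2B}$ yields posterior samples. The published exponents $\alpha\le1$ eventually enforce the data fit as a hard constraint, however noisy the measurement is. Keeping a finite likelihood weight requires $\gamma_k$ of order $\sigma_k^2$.

Our results assume exact denoisers, an independent coupling of data and noise, and compact support. Theorem 5.2 is local: for $\alpha<2$ on a manifold, we do not prove that the earlier steps avoid spurious minima of $F$. In the situation of Proposition 4.3, we identify the limiting set but not the law on it.

# Appendix

## A Proofs in Section 3

We use the standard identity $\nabla m_\sigma(y)=\sigma^{-2}\operatorname{Cov}[X\mid X+\sigma\xi=y]$.

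### A.1 Proof of Proposition 3.2

Each value of $m_\sigma$ is the mean of a probability measure on $\Omega$. This gives Item 1.

For the same reason, $d_\Omega(m_\sigma(y))^2$ is at most the trace of the posterior covariance, which equals $\sigma^2\operatorname{div}m_\sigma(y)$. Fix $v\in\Omega$. Gaussian integration by parts gives

$$\mathbb E\operatorname{div}m_\sigma(z+a\sigma\xi)=\frac{\mathbb E\langle\xi,m_\sigma(z+a\sigma\xi)-v\rangle}{a\sigma}\le\frac{R\sqrt d}{a\sigma},$$

which proves Item 2.

For Item 3, cover $\Omega$ by $q$ balls of radius $\varepsilon/2$ centered in $\Omega$. By Item 2, for small $\sigma$ each denoised point lies within $\varepsilon/2$ of $\Omega$ with probability at least $1/2$. One of the doubled balls therefore receives it with probability at least $1/(2q)$. With probability at least $(2q)^{-B}$, all $B$ points fall in this ball, and so does their average. ∎

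### A.2 Proof of Proposition 3.3

Tweedie's formula gives $m_\sigma=\mathrm{id}-h\nabla V_\sigma$. The function $V_\sigma$ is convex by Prékopa's theorem, and the covariance identity gives $\nabla^2V_\sigma\preceq I/h$. Put

$$f(v)=\frac1B\sum_bV_\sigma(v+a\sigma\zeta_b),\qquad Q=\sum_b\|\zeta_b\|^2 .$$

Since $\sum_b\zeta_b=0$, we have

$$x'=w-h\nabla f(w),\qquad V_\sigma\le f\le V_\sigma+\frac{a^2Q}{2B}.$$

Define $f^\sharp(u)=\sup_v\{f(v)-\|v-u\|^2/(2h)\}$, and define $V_\sigma^\sharp$ in the same way.

The function $\phi(v)=\|v\|^2/2-hf(v)$ is convex with $1$-Lipschitz gradient, and $\nabla\phi(w)=x'$. Its conjugate $\phi^*$ is thus $1$-strongly convex and has subgradient $w$ at $x'$. Consequently,

$$\tfrac12\|u\|^2+hf^\sharp(u)=\phi^*(u)\ge\langle w,u\rangle-\phi(w)+\tfrac12\|u-x'\|^2 .$$

Rearranging and using $f\ge V_\sigma$, we obtain

$$\|x'-u\|^2\le\|w-u\|^2-2h\big(V_\sigma(w)-f^\sharp(u)\big). \tag{5}$$

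It remains to bound $f^\sharp$ on $K$. Recentering the Gaussian gives, for all $u$ and $v$,

$$e^{-V_\sigma(v)+\|v-u\|^2/(2h)}=\mathbb E\big[e^{-U(u+\sigma\xi)}e^{\langle v-u,\xi\rangle/\sigma}\big]\ge e^{-\sup_{\mathbb B(u,\delta)}U}\,\mathbb P(\sigma\|\xi\|\le\delta).$$

The inequality uses the symmetry of $\xi$ and $\cosh\ge1$. The probability is at least $1-d\sigma^2/\delta^2\ge1/2$. Hence

$$V_\sigma^\sharp(u)\le\sup_{\mathbb B(u,\delta)}U+2d\sigma^2/\delta^2.$$

Let $u\in K$. If $a^2\sigma^2Q\le\delta^2$, use $f^\sharp(u)\le B^{-1}\sum_bV_\sigma^\sharp(u+a\sigma\zeta_b)$. Otherwise, use $f^\sharp(u)\le V_\sigma^\sharp(u)+a^2Q/(2B)$. In both cases,

$$f^\sharp(u)\le U_K+\frac{2d\sigma^2}{\delta^2}+\frac{a^4\sigma^2Q^2}{2B\delta^2}.$$

The variable $Q$ is chi-squared with $d(B-1)$ degrees of freedom and is independent of $w$. In particular, $\mathbb EQ^2\le3d^2B^2$. Take $u$ in (5) to be the projection of $w$ onto $K$, and average over the $\zeta_b$. ∎

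### A.3 Proof of Proposition 3.4

**The denoiser to second order.** Suppose $d_\Omega(y)\le\tau/2$. By Federer (1959, Theorem 4.8(7)),

$$\|v-y\|^2\ge d_\Omega(y)^2+\tfrac12\|v-Py\|^2\qquad(v\in\Omega).$$

Thus the exponent in the posterior has a unique, uniformly nondegenerate minimum at $Py$. Laplace's method (Hörmander, 1983, Theorem 7.7.5) expands the integral of a smooth amplitude in powers of $h$, uniformly in $y$. The coefficients are smooth in $y$, and the leading one is a positive multiple of the amplitude at $Py$. Applying it to the amplitudes $\rho(v)$ and $(v-Py)\rho(v)$ gives

$$m_\sigma(y)=Py+h\,e(y)+O(h^2), \tag{6}$$

with $e$ smooth.

For $y\in\Omega$, use normal coordinates $v=\exp_y(u)$. The tangential part of $v-y$ is $u+O(\|u\|^3)$, and $\|v-y\|^2=\|u\|^2+O(\|u\|^4)$. The density in these coordinates is

$$\rho(y)\big(1+\langle\nabla\log\rho(y),u\rangle+O(\|u\|^2)\big).$$

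The tangential part of $m_\sigma(y)-y$ is therefore $h\nabla\log\rho(y)+O(\sigma^3)$. So the tangential part of $e$ on $\Omega$ is $\nabla\log\rho$.

**One step.** For small $\gamma$ we have $d_\Omega(z)\le\tau/3$. Put $\Xi=1+\max_b\|\xi_b\|$. By (6) and Taylor's formula,

$$x'=Pz+a\sigma\,DP(z)\bar\xi+h\Big(\frac{a^2}{2B}\sum_bD^2P(z)[\xi_b,\xi_b]+e(z)\Big)+O(\sigma^3\Xi^3). \tag{7}$$

This follows directly when $a\sigma\Xi\le\tau/8$. Otherwise it holds because $x'$ is bounded and $\sigma\Xi$ is bounded below.

The vector $DP(z)\bar\xi$ is tangent to $\Omega$ at $Pz$. Hence $d_\Omega(x')\le C\sigma^2\Xi^3$, which proves the first claim.

Let $\bar\varphi=\varphi\circ P$. This function is bounded and is smooth near $\Omega$, so its second-order Taylor expansion at $Pz$ has a cubic remainder everywhere. Inserting (7) gives

$$\mathbb E\bar\varphi(x')=\bar\varphi(z)+h\,\mathcal A(z)+O(\|\varphi\|_{C^3}\sigma^3),$$

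where

$$\mathcal A(z)=\theta\operatorname{tr}\big(DP(z)^\top\nabla^2\bar\varphi(Pz)\,DP(z)\big)+\Big\langle\nabla\varphi(Pz),\tfrac{a^2}2\Delta_{\mathbb R^d}P(z)+e(z)\Big\rangle .$$

On $\Omega$, the matrix $DP$ is the tangent projector. Since $\bar\varphi$ is constant along normals, the tangential trace and the full trace of $\nabla^2\bar\varphi$ both equal $\Delta\varphi$ there. Applying this to the coordinate functions shows that $\Delta_{\mathbb R^d}P$ is the mean curvature vector, which is normal. Thus $\mathcal A=\mathcal L\varphi$ on $\Omega$, and

$$\mathcal A(z)=\mathcal L\varphi(o)+O\big(\|\varphi\|_{C^3}(\gamma+d_\Omega(x))\big).$$

Finally,

$$\bar\varphi(z)=\varphi(o)-\gamma\langle\nabla F(x),\nabla\bar\varphi(x)\rangle+O(\|\varphi\|_{C^2}\gamma^2\|\nabla F(x)\|^2).$$

Replacing $x$ by $o$ on the right costs $O(\|\varphi\|_{C^2}\gamma\,d_\Omega(x))$. This proves (4). ∎

## B Proofs in Section 4

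Let $H(\mu)=\int\mu\log\mu$. We use the following inequality for the heat flow (Durmus et al., 2019, Lemma 5). If $\mu$ and $\pi'$ have finite second moments, $H(\pi')<\infty$, and $\nu=\mu*\mathcal N(0,2sI)$, then

$$W_2^2(\nu,\pi')\le W_2^2(\mu,\pi')-2s\big(H(\nu)-H(\pi')\big). \tag{8}$$

### B.1 Proof of Theorem 4.1

We treat both regimes together. Translate so that $x_*=0$.

In the soft regime, put $S=\mathbb R^d$ and normalize $\min_\Omega F=0$. Let $\Gamma$ be a convex, $\beta G$-Lipschitz extension of $\beta F|_\Omega$, for example the supremum of its tangent planes. In the hard regime, put $\Gamma=0$ and read $\beta G$ as $0$.

In both cases, $\pi=Z^{-1}e^{-J/\theta}\mathrm{vol}_S$ with $J=U+\Gamma$. Write $x=x^\parallel+x^\perp$ with $x^\parallel\in S$ and $x^\perp\perp S$. Entropies are taken relative to $\mathrm{vol}_S$. Below, $C$ denotes constants with the stated polynomial dependence.

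**Step 1: two approximations of the target.** Both $U$ and $J$ are convex and nonnegative, and both are at most $U_1=U_0+\beta GR$ on $\mathbb B(0,r)$. By convexity, for $\|v\|\le s$,

$$J\Big(\frac{x+v}{1+s/r}\Big)\le J(x)+\frac{U_1s}{r}, \tag{9}$$

and the same holds for $U$.

Assume $6\delta\le r$. Let $\tilde\pi$ be the law of $u=Y/(1+6\delta/r)$, where $Y\sim\pi$. Scaling and (9) give

$$\|u-Y\|\le C\delta,\qquad H(\tilde\pi)\le H(\pi)+C\delta,\qquad\sup_{\mathbb B(u,3\delta)}U\le U(Y)+C\delta. \tag{10}$$

Next, let $\hat J(x)=\inf_v\{J(v)+\|x-v\|/\delta\}$. This function is $1/\delta$-Lipschitz and satisfies $\hat J\le J$. Put $\hat\pi=\hat Z^{-1}e^{-\hat J/\theta}\mathrm{vol}_S$.

Write $e^{-\|x-v\|/(\delta\theta)}$ as the integral of $e^{-s/(\delta\theta)}/(\delta\theta)$ over $s\ge\|x-v\|$. Then (9) yields

$$e^{-\hat J(x)/\theta}\le\int_0^\infty\frac{e^{-s/(\delta\theta)}}{\delta\theta}\,e^{U_1s/(r\theta)}\,e^{-J(x/(1+s/r))/\theta}\,ds .$$

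Integrate over $S$ and use $(1+s/r)^d\le e^{ds/r}$. With $\kappa=(U_1+\theta d)/r$ and $\kappa\delta\le1/2$, this gives $\hat Z\le Z/(1-\kappa\delta)$. Since $\hat\pi\ge(Z/\hat Z)\pi$, we conclude that

$$\log(\hat Z/Z)\le C\delta,\qquad \mathrm{TV}(\hat\pi,\pi)\le C\delta. \tag{11}$$

Because $\beta G\le\kappa\le1/\delta$, we also have

$$U(w+\sigma\xi)\ge\hat J(w)-\Gamma(w)-2\sigma\|\xi\|/\delta.$$

Now use $\log\mathbb Ee^{s\|\xi\|}\le s\sqrt d+s^2/2$ and $\sigma\le\delta^2$ to obtain

$$V_\sigma(w)+\Gamma(w)\ge\hat J(w^\parallel)-\|w^\perp\|/\delta-C\delta. \tag{12}$$

**Step 2: attraction toward $S$.** Let $v_k=\mathbb E\|x_k^\perp\|^2$, which vanishes in the soft regime. In the hard regime,

$$z^\parallel=x^\parallel,\qquad\|z^\perp\|^2\le(1-\gamma\lambda)\|x^\perp\|^2.$$

Apply Proposition 3.3 with $K=\{0\}$, noting that $V_\sigma\ge0$ and $U_K\le U_0$. We get

$$\mathbb E\|x_{k+1}\|^2\le\mathbb E\|x_k\|^2-\lambda\gamma_kv_k+Ch_k .$$

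Summing and using $h_k\le\delta^4\gamma_k$ gives

$$\sum_kh_kv_k\le C\delta^4(1+T). \tag{13}$$

**Step 3: one step of the iteration.** Put $\psi(x)=(\|x^\perp\|-\delta)_+^2$. For a random vector $x$, define

$$\mathcal D(x)=W_2^2\big(\operatorname{Law}(x^\parallel),\tilde\pi\big)+\mathbb E\psi(x).$$

Fix $k$, and write $\varepsilon=\delta+v_k/\delta^3$ and $\nu=\operatorname{Law}(w^\parallel)$. We follow $\mathcal D$ through the three operations.

*Gradient update.* In the soft regime, for $u\in\Omega$,

$$\|z-u\|^2\le\|x-u\|^2-2\gamma(F(x)-F(u))+\gamma^2G^2.$$

Average this over an optimal coupling of $x$ with $u\sim\tilde\pi$. Using (10), $|\beta_k-\beta|\le\delta$ and $\mathbb E\|w-x\|\le C\delta^2$, we find

$$\mathcal D(z)\le\mathcal D(x)-2h\Big(\mathbb E\Gamma(w)-\int\Gamma\,d\pi\Big)+Ch\delta .$$

This also holds in the hard regime, where $\Gamma=0$ and $\mathcal D(z)\le\mathcal D(x)$.

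*Noise.* The function $\psi$ has a Lipschitz gradient, and $\Delta\psi\le2d\,\mathbf 1\{\|x^\perp\|>\delta\}$ almost everywhere. The heat equation and Markov's inequality give

$$\mathbb E\psi(w)-\mathbb E\psi(z)\le2\theta dh\,\frac{v_k+2\theta dh}{\delta^2}.$$

Combining this with (8) and (10),

$$\mathcal D(w)\le\mathcal D(z)-2h\theta\big(H(\nu)-H(\pi)\big)+Ch\varepsilon .$$

*Denoising.* Couple $w^\parallel$ optimally with $u\sim\tilde\pi$, independently of the $\zeta_b$. The convex set $K=u+\{v\perp S:\|v\|\le\delta\}$ satisfies

$$d_K(x)^2=\|x^\parallel-u\|^2+\psi(x).$$

Apply Proposition 3.3 conditionally on $(w,u)$, and bound $U_K$ by (10). This gives

$$\mathcal D(x')\le\mathcal D(w)-2h\Big(\mathbb EV_\sigma(w)-\int U\,d\pi\Big)+Ch\delta .$$

Add the three inequalities. We have the identities

$$\theta H(\pi)+\int J\,d\pi=-\theta\log Z,\qquad \theta H(\nu)+\int\hat J\,d\nu=\theta\,\mathrm{KL}(\nu\|\hat\pi)-\theta\log\hat Z,$$

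and the bound $\mathbb E\|w^\perp\|/\delta\le(\sqrt{v_k}+C\sigma)/\delta\le C\varepsilon$. Together with (11) and (12), they yield

$$\mathcal D(x')\le\mathcal D(x)-2h\theta\,\mathrm{KL}(\nu\|\hat\pi)+Ch\varepsilon. \tag{14}$$

**Step 4: closing the recursion.** The measures $\operatorname{Law}(x^\parallel)$ and $\tilde\pi$ are supported in the projection of $\Omega$ onto $S$. This is a convex set of diameter at most $R$, so $W_2^2\le RW_1$ for this pair. Any $1$-Lipschitz function on that set extends, by projection, to a $1$-Lipschitz function on $S$ with oscillation at most $R$.

By Kantorovich duality, (10), (11) and Pinsker's inequality,

$$
\begin{aligned}
\mathcal D(x)&\le R\big(\mathbb E\|x^\parallel-w^\parallel\|+R\,\mathrm{TV}(\nu,\pi)+C\delta\big)+v_k\\
&\le R^2\sqrt{\mathrm{KL}(\nu\|\hat\pi)/2}+C\varepsilon .
\end{aligned}
$$

Put $D_k=\mathcal D(x_k)$, which is at most $2R^2$. The last display gives $\mathrm{KL}(\nu\|\hat\pi)\ge2D_k^2/R^4-C\varepsilon$. Hence (14) becomes

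$$D_{k+1}\le D_k-\frac{4\theta}{R^4}h_kD_k^2+e_k,\qquad e_k=Ch_k(\delta+v_k/\delta^3).$$

By (13), $\sum_ke_k\le C(1+T)\delta$.

The sequence $E_k=D_k-\sum_{j<k}e_j$ is nonincreasing. If $E_n>0$, then $0<E_k\le D_k$ for all $k$, and so

$$E_{k+1}^{-1}\ge E_k^{-1}+4\theta h_k/R^4.$$

In every case, $E_n\le R^4/(4\theta T)$.

Finally, (10) and $\|x^\perp\|^2\le2\psi(x)+2\delta^2$ give $W_2^2(\operatorname{Law}(x_n),\pi)\le2D_n+C\delta^2$. The theorem follows. ∎

### B.2 Proof of Corollary 4.2

For $1\le T_*\le\sqrt N$, take the last $n=\lceil(T_*N^2)^{1/3}\rceil$ steps, and put $s=n/N$. For large $N$ we have $s\le1/2$, and these steps form a run by Proposition 3.2. The step with $1-t=j/N$ has

$$j/N\le\sigma\le2j/N,\qquad \gamma/\sigma^2=(j/N)^{\alpha-2}(1-j/N)^2 .$$

Thus $T$ is comparable to $T_*$, with absolute constants.

Fix $T_*$ and let $N\to\infty$. Uniformly over the run, $\sigma$ and $\gamma$ tend to $0$, while $\gamma/\sigma^2$ tends to $\infty$, $1$ or $0$ in the three cases. Theorem 4.1 applies with $\delta\to0$. Letting $T_*\to\infty$ proves convergence.

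For $\alpha\le1$, we may take $\delta=2s^{1/4}$. The choice $T_*=N^{1/25}$ then makes both terms of the bound $O(N^{-1/25})$. ∎

### B.3 Proof of Proposition 4.3

Take $x_*=0$ and $\min_\Omega F=0$. Fix $\delta\le r/6$ and put $K=\Omega^*/(1+6\delta/r)$. The closed $3\delta$-neighborhood of $K$ lies in $\Omega$. The closed $2\delta$-neighborhood is therefore a compact subset of the interior, on which $U$ is bounded. Also, $F\le C\delta$ on $K$.

Let $u$ be the projection of $x_k$ onto $K$. The gradient inequality above and Proposition 3.3 for the set $\{u\}$ give

$$\mathbb E\,d_K(x_{k+1})^2\le\mathbb E\,d_K(x_k)^2-2\gamma_k\big(\mathbb EF(x_k)-C\delta\big)+C\gamma_k^2+C_\delta h_k .$$

The last two terms are $o(\gamma_k)$, uniformly over the run.

By compactness, for each $\eta>0$ there is $c_\eta>0$ such that, on $\Omega$,

$$F\ge c_\eta(d_{\Omega^*}^2-\eta)\ge c_\eta(d_K^2-\eta-C\delta).$$

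Since $\sum_k\gamma_k\to\infty$, the resulting linear recursion gives $\limsup\mathbb E\,d_{\Omega^*}(x_n)^2\le\eta+C_\eta\delta$. Let $\delta\to0$ and then $\eta\to0$. ∎

## C Proofs in Section 5

Write $o_k=P(x_k)$, $d_k=d_\Omega(x_k)$ and $s_k=\sum_{j<k}h_j$.

We use a standard consequence of the spectral gap and elliptic regularity. Let $\pi$ be a smooth positive probability density on a compact connected manifold without boundary, and put

$$\mathcal G=\theta\big(\Delta+\langle\nabla\log\pi,\nabla\,\cdot\,\rangle\big).$$

For smooth $\varphi$, we have $\|e^{t\mathcal G}\varphi-\int\varphi\,d\pi\|_{C^4}\le Ce^{-ct}$. The functions $\varphi_k=e^{(T-s_k)\mathcal G}\varphi$ are therefore bounded in $C^4$ and satisfy

$$
\varphi_n=\varphi,\qquad \varphi_0=\int\varphi\,d\pi+O(e^{-cT}),\qquad\varphi_k=\varphi_{k+1}+h_k\mathcal G\varphi_{k+1}+O(h_k^2). \tag{15}
$$

### C.1 Proof of Theorem 5.1

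First suppose $d_0\le\tau/4$, and let $\vartheta$ be the first index with $d_k>\tau/4$. Proposition 3.4 gives

$$\mathbb P(\vartheta\le n)\le C\sum_kh_k^2\le CT\delta^2,\qquad\mathbb E[d_{k+1};\,k<\vartheta]\le Ch_k. \tag{16}$$

For $\pi=\pi_\beta$, we have $\mathcal G=\mathcal L-\beta\langle\nabla F,\nabla\,\cdot\,\rangle$. By (4) and (15), on the event $\{k<\vartheta\}$,

$$\big|\mathbb E[\varphi_{k+1}(o_{k+1})\mid x_k]-\varphi_k(o_k)\big|\le Ch_k(\delta+d_k).$$

Sum over $k<n\wedge\vartheta$ and use (16). We obtain

$$|\mathbb E\varphi(o_n)-\mathbb E\varphi_0(o_0)|\le C(1+T)\delta.$$

By (16), replacing $o_n$ with $x_n$ costs at most $C(1+T)\delta^2$. The claim now follows from (15).

For a general start, put $j=\lfloor T/(2\delta^2)\rfloor$. By Proposition 3.2, the probability of not entering the tube within $j$ steps is at most $(1-c)^j\le Ce^{-cT/2}$. If the iterate does enter, the remaining duration is at least $T/2$. Apply the first case from the entry time. ∎

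### C.2 Proof of Theorem 5.2

**Step 1: the diffusion on $S$.** The set $S$ is a compact manifold of minimizers of $F|_\Omega$, and the Hessian is positive definite normal to $S$. Under these conditions, the map $\Phi$ that sends a point to the limit of its gradient flow is defined and smooth near $S$ (Falconer, 1983).

We have $\Phi|_S=\mathrm{id}$ and $D\Phi\,\nabla_\Omega F=0$. Differentiating the second identity on $S$ shows that $D\Phi$ is the orthogonal projector onto $TS$ there.

Let $\mathcal U$ be the component of $\{o\in\Omega:F(o)<c_0\}$ containing $S$. For small $c_0$, the map $\Phi$ is smooth near $\overline{\mathcal U}$, and on $\mathcal U$ we have

$$\|\nabla_\Omega F\|^2\ge cF,\qquad\|\nabla F\|^2\le CF,\qquad\|o-\Phi(o)\|\le C\sqrt{F(o)}.$$

Choose a smooth $\chi:\Omega\to[0,1]$ that equals $1$ outside $\mathcal U$. On $\mathcal U$, take it to be a nondecreasing function of $F$ that equals $0$ for $F\le c_0/2$ and $1$ for $F\ge3c_0/4$.

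For smooth $f_1,f_2$ on $S$, put $\bar f_i=f_i\circ\Phi$. Let $\omega_\beta=(1-\chi)(\rho e^{-\beta F})^{1/\theta}$. Since $\nabla\bar f_2\perp\nabla_\Omega F$, integration by parts gives

$$\int_\Omega\bar f_1\,\mathcal L\bar f_2\;\omega_\beta=-\theta\int_\Omega\langle\nabla\bar f_1,\nabla\bar f_2\rangle\,\omega_\beta .$$

By the coarea formula, the normalized measures $\omega_\beta\mathrm{vol}_\Omega$ converge to $\pi_S$ as $\beta\to\infty$. On $S$ we have $\nabla\bar f_i=\nabla_Sf_i$. As $f_1$ is arbitrary,

$$\mathcal L(f\circ\Phi)=\mathcal Gf\quad\text{on }S, \tag{17}$$

where $\mathcal G$ is the generator on $S$ associated with $\pi_S$.

**Step 2: attraction.** Define

$$\mathcal N=\{x:\ d_\Omega(x)<\tau/4,\ Px\in\mathcal U,\ F(Px)<c_0/2\}.$$

Let $\vartheta$ be the first index with $d_k>\tau/4$ or $o_k\notin\mathcal U$. Write $F_k=F(o_k)$, and let $\sum'$ denote $\mathbb E\sum_{k<n\wedge\vartheta}$.

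We have $h_k\le\delta\gamma_k\le\delta^2$. Before time $\vartheta$, the remainder in (4) is therefore at most $C\|\varphi\|_{C^3}r_k$, where

$$r_k=\gamma_kd_k+\delta\gamma_kF_k+\delta h_k .$$

The bound $\mathbb E[d_{k+1};k<\vartheta]\le Ch_k$ gives $\sum'\gamma_kd_k\le C(1+T)\delta$.

For small $\delta$, applying (4) to $F|_\Omega$ yields

$$\mathbb E[F_{k+1}\mid x_k]\le(1-c\gamma_k)F_k+C(h_k+\gamma_kd_k)\qquad\text{on }\{k<\vartheta\}. \tag{18}$$

Summing (18) gives $\sum'\gamma_kF_k\le C(1+T)$. Consequently,

$$\sum\nolimits'(h_kF_k+r_k)\le C(1+T)\delta. \tag{19}$$

We can also iterate (18). Its expected additive term is at most $C\delta$ for $k=0$ and at most $C\delta\gamma_k$ for $k\ge1$. Since $\sum_k\gamma_k\ge T$,

$$\mathbb E[F_n;\,n<\vartheta]\le C(e^{-cT}+\delta). \tag{20}$$

**Step 3: absorption.** Apply (4) to $\chi$. The gradient term is nonpositive, $|\mathcal L\chi|\le CF$ on $\mathcal U$, and $\chi(o_0)=0$. By (19),

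$$\mathbb E\chi(o_{n\wedge\vartheta})\le C(1+T)\delta.$$

Exits from the tube are bounded as in (16). Hence $\mathbb P(\vartheta\le n)\le C(1+T)\delta$.

**Step 4: the limit law.** Define $\varphi_k$ on $S$ as in (15). Let $u_k=\varphi_k\circ\Phi$, extended to $\Omega$ by a fixed smooth cutoff equal to $1$ near $\overline{\mathcal U}$.

On $\mathcal U$, the gradient term in (4) vanishes for $u_{k+1}$. By (17),

$$\mathcal Lu_{k+1}(o)=(\mathcal G\varphi_{k+1})(\Phi(o))+O\big(\sqrt{F(o)}\big).$$

Thus, on $\{k<\vartheta\}$,

$$\big|\mathbb E[u_{k+1}(o_{k+1})\mid x_k]-u_k(o_k)\big|\le C\big(h_k\sqrt{F_k}+r_k\big).$$

By (19) and Cauchy–Schwarz, the expected sum of these errors is at most $C(1+T)\sqrt\delta$.

On $\{n<\vartheta\}$, we also have $|u_n(o_n)-\varphi(x_n)|\le C(\sqrt{F_n}+d_n)$. Combining these bounds with (15), (20) and Step 3 proves the theorem. ∎

### C.3 Proof of Corollary 5.3

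Fix $T$. For large $k$, take the shortest run ending at $x_k$ whose duration is at least $T$. Its starting index tends to infinity and its duration tends to $T$. Apply Theorem 4.1 or Theorem 5.1 with $\delta\to0$, and then let $T\to\infty$. This proves convergence in law.

The bounds are uniform in the starting point. For fixed $j$, the law of $(x_j,x_k)$ therefore converges to $\operatorname{Law}(x_j)\otimes\pi_\beta$ as $k\to\infty$. It follows that

$$\lim_{j\to\infty}\lim_{k\to\infty}\mathbb E\|x_j-x_k\|=\iint\|u-v\|\,\pi_\beta(du)\,\pi_\beta(dv)>0 .$$

The iterates are bounded, so convergence in probability would force this limit to vanish. Finally, $a=\sqrt{2B}$ gives $\theta=1$, and hence $\pi_\beta\propto e^{-\beta F}p$. ∎
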